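\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Law}{\mathscr{L}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\title{Dynamic reinsurance beyond Lipschitz targets\\ in the non-atomic Cram\'er--Lundberg model}
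\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acciaio, Garcia Flores, Marini and Pammer found the dynamic reinsurance strategy of least quadratic ceded risk that gives the surplus a prescribed terminal law, provided that this law is a non-decreasing $1$-Lipschitz image of the unreinsured one. We remove this hypothesis in the Cram\'er--Lundberg model with non-atomic, square-integrable claim sizes. A duality formula identifies the attainable laws and their minimal cost. Every attainable law has an optimizer adapted to the claims alone, and every optimizer is a feedback treaty whose retention is non-decreasing in the claim size. More generally, an optimal strategy exists for every lower semicontinuous criterion in the marginal laws and the cost that is non-decreasing in the cost. Among driftless subordinators of finite variance, no other claims process has this last property.
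\end{abstract}

\section{Introduction}

An insurer who can revise its reinsurance cover continuously has considerable control over the distribution of its future surplus. Solvency requirements are statements about that distribution, so one would like to know which distributions can be reached and how much risk must be ceded to reach them. For Brownian surplus models, reinsurance under terminal distributional or solvency constraints is studied in \cite{CES,ALS}. A static theory based on optimal transport is developed in \cite{AAG}.

For a pure-jump claims process with independent increments, Acciaio, Garcia Flores, Marini and Pammer \cite{AGMP} minimize the expected sum of the squared ceded amounts over all strategies with a given terminal law $\nu$. Their Theorem~3.4 solves this problem when $\nu$ is the image of the unreinsured terminal law under a non-decreasing $1$-Lipschitz map. The optimizer is then an analogue of the Bass martingale; see \cite{BBHK,AM} for this circle of ideas. Their Theorem~4.1 treats moment and risk constraints by optimizing within the same class of laws. For other targets, these results do not say whether the target can be reached, whether an optimizer exists, or what form it takes.

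In this paper we answer these three questions for every target in the Cram\'er--Lundberg model with non-atomic, square-integrable claim sizes (Theorem~\ref{thm:main}). The minimal cost is given by a dual formula, which is finite exactly on the attainable laws. For each such law an optimizer exists in the class of strategies of \cite{AGMP}. Under any optimizer, the retained part of a claim is a function of time, current surplus and claim size, and is non-decreasing in the claim size. When the claim size has a positive density on $(0,\infty)$, as in the numerical examples of \cite{AGMP}, the Lipschitz targets form a nowhere dense subset of the attainable ones (Proposition~\ref{prop:bass}).

The closest general results come from semimartingale transport \cite{TT}. For processes with jumps, Liu and Neufeld \cite{LN} and Hou and Liu \cite{HL} prove existence and duality over convex sets of semimartingale laws. Likewise, the mimicking and superposition theorems of \cite{Gy,FX,LL} produce weak solutions. Such processes may use randomness beyond the claims, which a reinsurance strategy may not. The difference matters: every attainable law in the Cram\'er--Lundberg model has an atom, and the attainable set is not convex (Remark~\ref{rem:nonconvex}). Our main step, Proposition~\ref{prop:real}, shows that a solution of the forward equation is realized by a \emph{strong} solution as soon as it carries the atom that corresponds to the absence of claims. The coefficients are only measurable. The idea of replacing randomization by non-atomic noise goes back to \cite{DWW}, and \cite{FP} uses it to match finitely many expected rewards in Markov decision processes. Here all marginal laws must be matched, and we use the order of the real line to do so. The use of occupation measures and minimax duality is classical \cite{FV,KS}.

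Finally, in the same model we solve the existence question for the constrained problem over all admissible strategies, and show that this result fails for every other driftless subordinator of finite variance (Theorem~\ref{thm:constr}). For unbounded claims and a feasible, binding Value-at-Risk constraint, the optimizer never lies in the class of \cite{AGMP} (Proposition~\ref{prop:var}). Unlike \cite{AGMP}, we assume stationary increments, and we obtain neither a closed formula for the optimizer nor its uniqueness.

\paragraph{Notations.}
\begin{itemize}
\item $\Pcal_2(\RR)$ is the space of probability measures on $\RR$ with finite second moment, with the Wasserstein distance $\Wcal_2$. The law of $X$ is $\Law(X)$, and $f_\#\xi$ is the image of $\xi$ under $f$.
\item $F_\xi$ is the distribution function of $\xi$, and $Q_\xi(v)=\inf\{x:F_\xi(x)\ge v\}\in[-\infty,\infty]$ for $v\in[0,1]$.
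\item $C^1_c$ denotes $C^1$ functions with compact support, and $C^1_b$ bounded $C^1$ functions with bounded derivatives. The one-point compactification of $\RR$ is $\overline\RR=\RR\cup\{\infty\}$.
\end{itemize}

\section{Background on Transport and Poisson Martingales}

We collect four standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For $\xi,\xi'\in\Pcal_2(\RR)$, the unique optimal coupling for the quadratic cost is the law of $(Q_\xi(U),Q_{\xi'}(U))$, with $U$ uniform on $(0,1)$. If $\xi$ is non-atomic, it is induced by the map $Q_{\xi'}\circ F_\xi$. See \cite[Chapter~2]{Sa}.

\item\label{F2} Let $Y\sim\xi$, and let $U$ be uniform on $(0,1)$ conditionally on $\{Y=y\}$, for each atom $y$ of $\xi$. Then $U'=F_\xi(Y-)+\xi(\{Y\})U$ is uniform and $Q_\xi(U')=Y$ a.s. This is the distributional transform \cite{Ru}.

\item\label{F3} Let $b(t,x)$ be bounded, Borel, and Lipschitz in $x$ uniformly in $t$. A weakly continuous curve of finite measures solving $\partial_t\sigma+\partial_x(b\sigma)=\alpha_t$ with $\sigma_0=0$, where $\alpha_t\ge0$ has bounded mass, is given by Duhamel's formula $\sigma_t=\int_0^t(Y_{\tau,t})_\#\alpha_\tau\,d\tau$. Here $Y$ is the flow of $b$. Indeed, the right side is a solution, and solutions are unique \cite[Proposition~8.1.7]{AGS}.

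\item\label{F4} Let $\widetilde N$ be the compensated jump measure of a driftless subordinator $S$ on $[0,T]$. Every centered square-integrable functional of $S$ equals $\int H\,d\widetilde N$ for an a.e.\ unique square-integrable predictable field $H$. For $f(S_T)-\EE f(S_T)$ one has $H_t(z)=\EE[f(S_T+z)-f(S_T)\mid\Fcal_{t-}]$. See \cite{LP}.
\end{enumerate}

\section{Reinsurance strategies and the prescribed-law problem}

We first fix the model. We then characterize the families of marginal laws that strategies can produce, and deduce the solution of the prescribed-law problem.

\subsection{Surplus processes and attainable laws}

The cumulative claims $(S_t)_{t\in[0,T]}$ form a driftless subordinator with L\'evy measure $\Lambda\neq0$ on $(0,\infty)$, where
\[
m:=\int z\,\Lambda(dz)<\infty,\qquad m_2:=\int z^2\,\Lambda(dz)<\infty .
\]
Let $(\Fcal_t)$ be its augmented natural filtration, $M_t=mt-S_t$ and $\mu=\Law(M_T)$.

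\begin{definition}[Admissible strategy]
A strategy is a predictable field $r=(r_t(z))$ with $0\le r_t(z)\le z$, the retained part of a claim of size $z$ at time $t$. The martingale part of the reinsured surplus and the cost are
\[
X^r_t=\int_0^t\!\!\int r_s(z)\,\Lambda(dz)\,ds-\sum_{s\le t}r_s(\Delta S_s),
\qquad
J(r)=\EE\sum_{t\le T}\big|\Delta S_t-r_t(\Delta S_t)\big|^2 .
\]
We call $r$ a monotone feedback strategy if $r_t(z)=R(t,X^r_{t-},z)$, $dt\otimes\PP\otimes\Lambda$-a.e., for a Borel function $R$ that is non-decreasing in $z$.
\end{definition}

This is the class of \cite[Definition~3.2]{AGMP}, where one specifies an adapted pure-jump process $S^R$ with $0\le\Delta S^R\le\Delta S$. Applying \ref{F4} to the compensated process and comparing jumps gives the field $r$. The surplus differs from $X^r$ by the initial capital and a deterministic drift. As in \cite{AGMP}, the mean of a target is matched through the initial capital, so we only consider centered targets. The prescribed-law problem is
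\begin{equation}\label{eq:P}
V(\nu):=\inf\{J(r):X^r_T\sim\nu\},\qquad\inf\emptyset=\infty .
\end{equation}
We write $\Acal^*=\{V<\infty\}$ for the set of attainable laws.

Let $\Acal$ be the set of centered laws $F_\#\mu$ with $F$ non-decreasing and $1$-Lipschitz. For such $F$, put $F_t(x)=\EE F(x+M_{T-t})$. The \emph{Bass strategy}
\begin{equation}\label{eq:bass}
r_t(z)=F_t(M_{t-})-F_t(M_{t-}-z),\qquad X^r_t=F_t(M_t),
\end{equation}
is optimal for $\nu=F_\#\mu$ and has cost $\Wcal_2^2(\mu,\nu)$; this is \cite[Theorem~3.4]{AGMP}.

\begin{lemma}\label{lem:tight}
The set $\mathfrak F$ of marginal flows $\rho^r=(\Law(X^r_t))_{t\le T}$ of strategies is relatively compact in $C([0,T];\Pcal_2(\RR))$.
\end{lemma}

\begin{proof}
Split $X^r_t=-\int_0^t\int r\,d\widetilde N$ according to $z\le n$ and $z>n$. By the Burkholder--Davis--Gundy inequality, the first part is bounded in $L^4$ uniformly in $r$ and $t$. The second has second moment at most $T\int_{z>n}z^2\Lambda(dz)$. Hence the variables $(X^r_t)^2$ are uniformly integrable. Since $\EE|X^r_t-X^r_s|^2\le m_2|t-s|$, the Arzel\`a--Ascoli theorem applies.
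\end{proof}

For the rest of this section we assume
\begin{equation}\label{CL}\tag{CL}
\Lambda=\lambda\kappa,\quad\text{where $0<\lambda<\infty$ and $\kappa$ is a non-atomic probability measure.}
\end{equation}
The claim times and sizes are denoted by $\tau_n$ and $\xi_n$.

\begin{example}[Two-point targets]\label{ex:two}
Let $a,c>0$ and suppose that
\[
t^*:=\int_c^{a+c}\frac{dy}{\lambda y\,\kappa([y,\infty))}\le T .
\]
The solution of $\dot y=\lambda y\,\kappa([y,\infty))$, $y_0=c$, reaches $a+c$ at time $t^*$. Use $r_t(z)=y_t\one_{\{z\ge y_t\}}$ up to $t^*$ or up to the first claim with $\Delta S_t\ge y_t$, whichever comes first, and $r=0$ afterwards. Then $X^r$ follows the curve $y_t-c$ and stops at $a$ or at $-c$. So the centered law on $\{-c,a\}$ is attainable. It does not belong to $\Acal$ if the support of $\mu$ is connected.
\end{example}

\subsection{An ordered superposition principle}

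Let $\Ccal$ be the set of non-decreasing $m$-Lipschitz curves $[0,T]\to\RR$, with the uniform topology. Let $\Ccal_0$ be the compact subset of curves that start at $0$.

Between claims, a feedback strategy moves the surplus along an ordinary differential equation with a merely measurable right side. The next lemma selects solutions of that equation. Its proof follows the mollification proof of Ambrosio's superposition principle \cite[Theorem~8.2.1]{AGS}, while keeping track of the order of the curves. Without a source term, the ordered curves would be the usual quantile curves; see \cite{BJ}.

\begin{lemma}\label{lem:order}
Let $b:[0,T]\times\RR\to[0,m]$ be Borel and let $(\zeta_t)$ be a Borel family of probability measures on $\RR$. Let $(\sigma_t)$ be a weakly continuous curve of finite non-negative measures with
\begin{equation}\label{eq:source}
\int f\,d\sigma_t=\int_0^t\Big(\int b(u,\cdot)f'\,d\sigma_u+\lambda e^{\lambda u}\int f\,d\zeta_u\Big)du,\qquad f\in C_b^1(\RR),\ t\le T.
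\end{equation}
Then there is a Borel map $\Phi:[0,T]\times[0,1]\to\Ccal$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For a.e.\ $(\tau,v)$, the curve $\omega=\Phi(\tau,v)$ satisfies $\omega_\tau=Q_{\zeta_\tau}(v)$ and $\dot\omega_t=b(t,\omega_t)$ for a.e.\ $t\in(\tau,T)$.
\item For every $t$ and every bounded Borel $f$,
\[
\int f\,d\sigma_t=\int_0^t\lambda e^{\lambda\tau}\int_0^1f(\Phi_t(\tau,v))\,dv\,d\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: an ordered family of curves.}
Let $g_\epsilon$ be the logistic density of scale $\epsilon$, so that $g_\epsilon>0$ and $|g_\epsilon'|\le g_\epsilon/\epsilon$. For $t>0$ the mass of $\sigma_t$ is $e^{\lambda t}-1>0$, and we set
\[
\sigma_t^\epsilon=\sigma_t*g_\epsilon,\qquad \zeta^\epsilon_t=\zeta_t*g_\epsilon,\qquad b^\epsilon(t,\cdot)=\frac{(b(t,\cdot)\sigma_t)*g_\epsilon}{\sigma_t*g_\epsilon}.
\]
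These satisfy \eqref{eq:source}, with $0\le b^\epsilon\le m$ and $|\partial_xb^\epsilon|\le2m/\epsilon$. Through each point $(\tau,x)$ passes exactly one integral curve $\omega^\epsilon(\tau,x)\in\Ccal$ of $b^\epsilon$, defined on all of $[0,T]$. Any two of these curves are ordered, meaning that $\omega\le\omega'$ on $[0,T]$ or $\omega'\le\omega$ on $[0,T]$.

Let $\eta^\epsilon$ be the image of $\lambda e^{\lambda\tau}d\tau\,\zeta^\epsilon_\tau(dx)$ under $(\tau,x)\mapsto(\tau,\omega^\epsilon(\tau,x))$. By \ref{F3},
\[
\int f\,d\sigma^\epsilon_t=\int\one_{\{\tau\le t\}}f(\omega_t)\,\eta^\epsilon(d\tau,d\omega).
\]
As $\epsilon\to0$, the images of $\eta^\epsilon$ under $(\tau,\omega_\tau)$ converge, and all curves are $m$-Lipschitz. So $\eta^\epsilon$ converges weakly along a sequence to a measure $\eta$ on $[0,T]\times\Ccal$. The image of $\eta$ under $(\tau,\omega_\tau)$ is $\lambda e^{\lambda\tau}d\tau\,\zeta_\tau(dx)$. In particular $\eta(\tau=t)=0$, and therefore
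\begin{equation}\label{eq:eta}
\int f\,d\sigma_t=\int\one_{\{\tau\le t\}}f(\omega_t)\,\eta(d\tau,d\omega),\qquad t\le T,
\end{equation}
for bounded continuous $f$, hence for bounded Borel $f$. The ordered pairs form a closed subset of $\Ccal^2$. By the portmanteau theorem applied to $\eta^\epsilon\otimes\eta^\epsilon$, any two curves in the support $\Ocal$ of the second marginal of $\eta$ are ordered.

\emph{Step 2: the curves solve the equation.}
Consider $\bar\eta=\one_{\{\tau<t\}}\,dt\,\eta(d\tau,d\omega)$. Its image under $(t,\omega_t)$ is $dt\,\sigma_t(dx)$. It is concentrated on the triples for which $0<t<T$, $\omega\in\Ocal$, and $\omega$ is differentiable at $t$. If two ordered curves meet at an interior time where both are differentiable, their derivatives there agree. Disintegrating $\bar\eta$ with respect to $(t,\omega_t)$ thus gives a Borel function $\tilde b$ with $\dot\omega_t=\tilde b(t,\omega_t)$, $\bar\eta$-a.e.

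The chain rule in \eqref{eq:eta} shows that \eqref{eq:source} also holds with $\tilde b$ in place of $b$. Hence $\int_0^t\int(b-\tilde b)f'\,d\sigma_u\,du=0$ for all $t$ and all $f\in C^1_b$. Every continuous function with compact support is of the form $f'$, so $b=\tilde b$, $dt\,\sigma_t$-a.e. Consequently, for $\eta$-a.e.\ $(\tau,\omega)$ we have $\dot\omega_t=b(t,\omega_t)$ for a.e.\ $t>\tau$.

\emph{Step 3: parametrization.}
The map $I(\omega)=\int_0^T\omega_t\,dt$ is continuous, proper and strictly increasing on $\Ocal$. It is therefore an order-preserving homeomorphism from $\Ocal$ onto a closed subset of $\RR$. Write $\eta=\lambda e^{\lambda\tau}d\tau\,\eta_\tau(d\omega)$ with probability measures $\eta_\tau$ on $\Ocal$, and put
\[
\Phi(\tau,v)=I^{-1}\big(Q_{I_\#\eta_\tau}(v)\big),\qquad 0<v<1 .
\]
For $v\in\{0,1\}$ take any fixed curve. Then $\Phi(\tau,\cdot)$ is non-decreasing and maps Lebesgue measure to $\eta_\tau$. For a.e.\ $\tau$, the function $v\mapsto\Phi_\tau(\tau,v)$ is non-decreasing with law $\zeta_\tau$, so it equals $Q_{\zeta_\tau}$ a.e. Now (a) follows from Step~2 and (b) from \eqref{eq:eta}.
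\end{proof}

\subsection{From marginal laws to admissible strategies}

Let $E=[0,T]\times\overline\RR\times\{(z,w):0\le w\le z<\infty\}$. The coordinates $(t,x,z,w)$ stand for time, state, claim size and retained amount. For $\phi\in C^1_b([0,T]\times\RR)$ put
\[
L\phi(t,x,w)=\partial_t\phi(t,x)+\lambda\big[\phi(t,x-w)-\phi(t,x)+w\,\partial_x\phi(t,x)\big],
\]
and $L\phi=0$ at $x=\infty$. Then $|L\phi|\le C(1+z)$, and $L\phi$ is continuous on $E$ if $\phi\in C^1_c$.

For $\gamma\in\Ccal_0$, let $\Gcal(\gamma)$ be the convex set of measures $\Gamma$ on $E$ whose $(t,x,z)$-marginal is $dt\,\rho_t(dx)\,\kappa(dz)$, where the $\rho_t$ are probability measures on $\overline\RR$ with
\begin{equation}\label{eq:atom}
\rho_t(\{\gamma_t\})\ge e^{-\lambda t}\quad\text{for a.e.\ }t.
\end{equation}

\begin{definition}[Plan]
A plan for $\nu\in\Pcal_2(\RR)$ is a pair $\gamma\in\Ccal_0$, $\Gamma\in\Gcal(\gamma)$ such that
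\begin{equation}\label{eq:FP}
\int\phi(T,\cdot)\,d\nu-\phi(0,0)=\int L\phi\,d\Gamma,\qquad\phi\in C^1_c([0,T]\times\RR).
\end{equation}
Its cost is $J(\Gamma)=\lambda\int(z-w)^2\,d\Gamma$.
\end{definition}

Every strategy $r$ defines a plan for $\Law(X^r_T)$ with the same cost. Let $\Gamma^r$ be the image of $dt\otimes\PP\otimes\kappa$ under $(t,X^r_{t-},z,r_t(z))$. Then \eqref{eq:FP} is It\^o's formula. On the atom $\{\tau_1>T\}$ of $\Fcal_T$, the path of $X^r$ is a.s.\ a fixed curve $\gamma\in\Ccal_0$. The larger event $\{\tau_1>t\}$ is an atom of $\Fcal_t$, so $X^r_t=\gamma_t$ on it. This gives \eqref{eq:atom}.

\begin{lemma}\label{lem:plans}
\begin{enumerate}[label=(\alph*)]
\item The set $\{(\gamma,\Gamma):\gamma\in\Ccal_0,\ \Gamma\in\Gcal(\gamma)\}$ is compact for uniform convergence of $\gamma$ and weak convergence of $\Gamma$. On this set, $J(\Gamma)$ and $\int L\phi\,d\Gamma$, for $\phi\in C^1_c$, are continuous.
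\item For a plan for $\nu$, the family $(\rho_t)$ has a weakly continuous version consisting of probability measures on $\RR$, which we call the flow of the plan. It satisfies $\rho_0=\delta_0$, $\rho_T=\nu$, the bound \eqref{eq:atom} for every $t$, and
\begin{equation}\label{eq:FPt}
\int\phi(t,\cdot)\,d\rho_t-\phi(0,0)=\int_{\{u\le t\}}L\phi(u,x,w)\,d\Gamma,\qquad\phi\in C_b^1,\ t\le T.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $z$-marginal is fixed and has a second moment, and $w\le z$. This gives tightness, as well as the uniform integrability needed for continuity. The product form of the marginal passes to weak limits. So does \eqref{eq:atom}, which says that $\int f(t,x)\,d\Gamma\ge\int_0^Te^{-\lambda t}f(t,\gamma_t)\,dt$ for all continuous $f\ge0$ on $[0,T]\times\overline\RR$.

(b) For $f\in C_c^1(\RR)$ let $\ell_t(f)=f(0)+\int_{\{u\le t\}}Lf\,d\Gamma$. Since $|Lf|\le2\lambda z\|f'\|_\infty$,
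\[
|\ell_t(f)-\ell_s(f)|\le2m\|f'\|_\infty|t-s|.
\]
Testing \eqref{eq:FP} with $\chi(t)f(x)$ gives $\ell_T(f)=\int f\,d\nu$, and $\ell_t(f)=\int_\RR f\,d\rho_t$ for a.e.\ $t$. By separability the null set does not depend on $f$. Every $\ell_t$ is thus a vague limit of sub-probability measures on $\RR$, and so is one itself. Fix $f_0\in C^1_c$ with $0\le f_0\le1=f_0(0)$. Then $\ell_t(f_0(\cdot/n))\ge1-2mT\|f_0'\|_\infty/n$, so $\ell_t$ has mass one. It is the required version, and \eqref{eq:atom} extends to all $t$ by continuity. To obtain \eqref{eq:FPt}, test \eqref{eq:FP} with $\chi_k(u)\phi(u,x)f_0(x/n)$, let $\chi_k\to\one_{[0,t]}$, and then let $n\to\infty$.
\end{proof}

We now prove the converse: every plan is realized, at no extra cost, by a strategy that uses only the claims.

\begin{proposition}[Strong realization]\label{prop:real}
Assume \eqref{CL}, and let $(\gamma,\Gamma)$ be a plan with flow $\rho$. There is a monotone feedback strategy $r_t(z)=R(t,X^r_{t-},z)$ such that $X^r_t\sim\rho_t$ for all $t\le T$ and $J(r)\le J(\Gamma)$. If the costs are equal, then $w=R(t,x,z)$, $\Gamma$-a.e.
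\end{proposition}

\begin{proof}
\emph{Step 1: the treaty.}
Write $\Gamma=dt\,\rho_t(dx)\,\Gamma_{t,x}(dz,dw)$, where each $\Gamma_{t,x}$ has first marginal $\kappa$. Let $K_{t,x}$ be its second marginal, and set
\[
R(t,x,z)=\big(Q_{K_{t,x}}(F_\kappa(z))\big)^+ .
\]
Since $w\le z$, we have $F_{K_{t,x}}\ge F_\kappa$, and so $0\le R\le z$. The function $R$ is Borel and non-decreasing in $z$. By \ref{F1}, $R(t,x,\cdot)_\#\kappa=K_{t,x}$ and
\begin{equation}\label{eq:cost}
\lambda\int(z-R(t,x,z))^2\,dt\,\rho_t(dx)\,\kappa(dz)\le J(\Gamma),
\end{equation}
with equality only if $w=R(t,x,z)$, $\Gamma$-a.e.

Let $b(t,x)=\lambda\int R(t,x,z)\,\kappa(dz)\in[0,m]$ and $y_t(x,z)=x-R(t,x,z)$. Let $\zeta_t$ be the law of $y_t$ under $\rho_t\otimes\kappa$. As $L\phi$ does not depend on $z$, equation \eqref{eq:FPt} reads
\begin{equation}\label{eq:FPb}
\int\phi(t,\cdot)\,d\rho_t-\phi(0,0)=\int_0^t\Big(\int(\partial_u\phi+b\,\partial_x\phi-\lambda\phi)\,d\rho_u+\lambda\int\phi\,d\zeta_u\Big)du .
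\end{equation}

\emph{Step 2: removing the no-claim atom.}
Apply \eqref{eq:FPb} to $\phi(u,x)=\epsilon\tanh((x-\gamma_u)/\epsilon)$. This is allowed, because $\gamma$ is a uniform limit of $C^1$ curves whose derivatives converge boundedly a.e. As $\epsilon\to0$, $\phi$ tends to $0$ uniformly and $\partial_x\phi$ tends boundedly to $\one_{\{x=\gamma_u\}}$. Therefore
\[
\int_0^t\rho_u(\{\gamma_u\})\big(b(u,\gamma_u)-\dot\gamma_u\big)\,du=0\quad\text{for all }t.
\]
By \eqref{eq:atom}, $\dot\gamma_t=b(t,\gamma_t)$ a.e. Taking $\phi=e^{\lambda u}f(x)$ in \eqref{eq:FPb}, we see that the non-negative measures $\sigma_t=e^{\lambda t}\rho_t-\delta_{\gamma_t}$ satisfy \eqref{eq:source}. Let $\Phi$ be given by Lemma~\ref{lem:order}.

\emph{Step 3: choosing a curve from the claim.}
Order the pairs $(y_t,z)$ lexicographically, and define the Borel function
\[
\vartheta_t(x,z)=(\rho_t\otimes\kappa)\big\{(x',z'):\ (y_t(x',z'),z')\le_{\rm lex}(y_t(x,z),z)\big\}.
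\]
Fix $t$ and an atom $y$ of $\zeta_t$. Under $\rho_t\otimes\kappa$, the conditional law of $z$ given $\{y_t=y\}$ is absolutely continuous with respect to $\kappa$, hence non-atomic. Its distribution function evaluated at $z$ is therefore conditionally uniform. By \ref{F2},
\begin{equation}\label{eq:rank}
\text{under }\rho_t\otimes\kappa,\quad\vartheta_t\text{ is uniform and }Q_{\zeta_t}(\vartheta_t)=y_t\text{ a.s.}
\end{equation}
Define a c\`adl\`ag adapted process recursively by
\[
X_t=\gamma_t\quad(t<\tau_1),\qquad
X_t=\Phi_t\big(\tau_n,\vartheta_{\tau_n}(X_{\tau_n-},\xi_n)\big)\quad(\tau_n\le t<\tau_{n+1}).
\]

\emph{Step 4: the marginal laws.}
Let $\hat\rho_t=\Law(X_t)=\Law(X_{t-})$. Decompose according to the last claim before $t$. Given $\Fcal_{\tau_n}$, on $\{\tau_n\le t\}$, there is no claim in $(\tau_n,t]$ with probability $e^{-\lambda(t-\tau_n)}$. The compensation formula then gives, for bounded Borel $f$,
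\[
\int f\,d\hat\rho_t=e^{-\lambda t}f(\gamma_t)+\int_0^t\lambda e^{-\lambda(t-\tau)}\iint f\big(\Phi_t(\tau,\vartheta_\tau(x,z))\big)\,\kappa(dz)\,\hat\rho_\tau(dx)\,d\tau .
\]
By \eqref{eq:rank} and Lemma~\ref{lem:order}(b), $\rho$ satisfies the same linear equation. Hence
\[
\|\hat\rho_t-\rho_t\|_{TV}\le\lambda\int_0^t\|\hat\rho_\tau-\rho_\tau\|_{TV}\,d\tau,
\]
and Gronwall's lemma gives $\hat\rho=\rho$.

\emph{Step 5: admissibility.}
By Step~4 and the compensation formula, a given $dt\,\rho_t(dx)\,\kappa(dz)$-null set a.s.\ contains none of the points $(\tau_n,X_{\tau_n-},\xi_n)$. By \eqref{eq:rank} and Lemma~\ref{lem:order}(a), we thus have a.s., for every $n$ with $\tau_n\le T$,
\[
X_{\tau_n}=X_{\tau_n-}-R(\tau_n,X_{\tau_n-},\xi_n),\qquad \dot X_t=b(t,X_t)\ \text{ for a.e.\ }t\in(\tau_n,\tau_{n+1}\wedge T).
\]
The differential equation also holds before $\tau_1$, by Step~2. This means that $X=X^r$ for the predictable field $r_t(z)=R(t,X_{t-},z)$. Its cost is the left side of \eqref{eq:cost}.
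\end{proof}

\subsection{Solution of the prescribed-law problem}

For $\phi\in C^1_c([0,T]\times\RR)$ define
\[
H_\phi(t,x)=\int\min_{0\le w\le z}\big\{\lambda(z-w)^2+L\phi(t,x,w)\big\}\,\kappa(dz).
\]

\begin{theorem}\label{thm:main}
Assume \eqref{CL} with $\int z^2\kappa(dz)<\infty$, and let $\nu\in\Pcal_2(\RR)$ be centered.
\begin{enumerate}[label=(\roman*)]
\item If $\nu$ is attainable, then \eqref{eq:P} has an optimizer.
\item Every optimizer of \eqref{eq:P} is a monotone feedback strategy.
\item The value is
\begin{multline}\label{eq:dual}
V(\nu)=\min_{\gamma\in\Ccal_0}\ \sup_{\phi\in C^1_c}\Big\{\phi(0,0)-\int\phi(T,\cdot)\,d\nu\\
+\int_0^T\Big[e^{-\lambda t}H_\phi(t,\gamma_t)+(1-e^{-\lambda t})\inf_{x\in\RR}H_\phi(t,x)\Big]dt\Big\}.
\end{multline}
In particular, $\nu$ is attainable if and only if the right side is finite.
\item The set $\Acal^*$ is compact in $\Pcal_2(\RR)$, and $V$ is lower semicontinuous.
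\end{enumerate}
\end{theorem}

The curve $\gamma$ in \eqref{eq:dual} is the path followed while no claim has occurred. It is the only source of non-convexity: once $\gamma$ is fixed, the problem is a linear program.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Strategies define plans of equal cost. By Proposition~\ref{prop:real}, $V(\nu)$ is therefore the infimum of $J(\Gamma)$ over all plans for $\nu$. By Lemma~\ref{lem:plans}(a), these plans form a compact set on which $J$ is continuous. If the set is non-empty, Proposition~\ref{prop:real} applied to a minimizing plan gives (i).

Let $r$ be an optimizer, and apply Proposition~\ref{prop:real} to $\Gamma^r$. The cost cannot decrease, so $w=R(t,x,z)$, $\Gamma^r$-a.e. This is (ii).

For (iii), fix $\gamma\in\Ccal_0$. For $\Gamma\in\Gcal(\gamma)$, the supremum over $\phi\in C^1_c$ of
\[
\phi(0,0)-\int\phi(T,\cdot)\,d\nu+\int\big[\lambda(z-w)^2+L\phi\big]\,d\Gamma
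\]
equals $J(\Gamma)$ if \eqref{eq:FP} holds, and $\infty$ otherwise. The expression is affine and continuous in $\Gamma$ on the non-empty compact convex set $\Gcal(\gamma)$. It is affine in $\phi$ and continuous for the $C^1$ norm. By Sion's minimax theorem \cite{Si}, the minimum over $\Gamma$ and the supremum over $\phi$ can be interchanged.

To minimize over $\Gamma$ for fixed $\phi$, first choose $w$ as the smallest pointwise minimizer, which is a Borel function of $(t,x,z)$. The last integral becomes $\int_0^T\int H_\phi\,d\rho_t\,dt$. Here $\rho_t=e^{-\lambda t}\delta_{\gamma_t}+(1-e^{-\lambda t})\rho_t'$, with arbitrary probability measures $\rho'_t$ on $\overline\RR$. By dominated convergence, $H_\phi$ is continuous on $[0,T]\times\overline\RR$. So the best $\rho_t'$ is a point mass at a measurably chosen minimizer of $H_\phi(t,\cdot)$, and the minimum over $\overline\RR$ equals the infimum over $\RR$. The supremum in \eqref{eq:dual} is thus the least cost of a plan for $\nu$ with curve $\gamma$, and (iii) follows.

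Finally, let $\nu_n\to\nu$ with $\nu_n\in\Acal^*$. By Lemma~\ref{lem:plans}(a), optimal plans for $\nu_n$ converge along a subsequence to a plan for $\nu$ of cost $\liminf V(\nu_n)$. This number is at most $m_2T$. Hence $V$ is lower semicontinuous and $\Acal^*$ is closed. Compactness follows from Lemma~\ref{lem:tight}.
\end{proof}

\begin{remark}\label{rem:nonconvex}
The quota-share laws $\Law(aM_T)$, $0\le a\le1$, are attainable. Their average $\int_0^1\Law(aM_T)\,da$ has no atom, so it is not attainable, although an initial lottery would produce it. As $\Acal^*$ is closed, it cannot be convex. In particular, $V$ is not the value function of a convex semimartingale transport problem as in \cite{LN,HL}.
\end{remark}

We next locate the targets of \cite{AGMP} among all attainable laws.

\begin{proposition}\label{prop:bass}
Assume \eqref{CL}, with $\kappa$ equivalent to Lebesgue measure on $(0,\infty)$. Then $V(\nu)>\Wcal_2^2(\mu,\nu)$ for every centered $\nu\in\Pcal_2(\RR)\setminus\Acal$. Moreover, $\Acal$ is closed and nowhere dense in $\Acal^*$.
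\end{proposition}

\begin{proof}
The isometry $J(r)=\EE|M_T-X_T^r|^2$ gives $V(\nu)\ge\Wcal_2^2(\mu,\nu)$. Suppose that equality holds, and let $r$ be an optimizer. By \ref{F1}, the pair $(M_T,X^r_T)$ is comonotone. The only atom of $\mu$ comes from $\{\tau_1>T\}$, where $X^r_T$ is constant. So $X^r_T=-f(S_T)$ for a non-decreasing $f:[0,\infty)\to\RR$. By \ref{F4}, keeping only the event of no claim after $t$,
\[
z\ge r_t(z)\ge e^{-\lambda(T-t)}\big(f(S_{t-}+z)-f(S_{t-})\big)\quad\text{a.e.}
\]
For $t>0$, the law of $S_{t-}$ is equivalent to $\delta_0+ds$ on $[0,\infty)$. Letting $t\uparrow T$ gives $f(s+z)-f(s)\le z$ for $(\delta_0+ds)\otimes dz$-a.e.\ $(s,z)$. By monotonicity this holds everywhere, so $\nu\in\Acal$. Hence $\Acal=\{V\le\Wcal_2^2(\mu,\cdot)\}$, which is closed by Theorem~\ref{thm:main}(iv).

The support of $\mu$ is $(-\infty,mT]$, so every law in $\Acal$ has connected support. Given $\nu\in\Acal$, follow its Bass strategy up to time $t_0=T-\epsilon$. Then $X_{t_0}\le x_0:=F_{t_0}(mt_0)$, with equality if there has been no claim. In that case continue with the strategy of Example~\ref{ex:two}, taking $c=1$ and $a>0$ so small that $t^*\le\epsilon$. Otherwise cede all later claims. The resulting terminal law is carried by $(-\infty,x_0]\cup\{x_0+a\}$ and charges both parts, so it is not in $\Acal$. Its $\Wcal_2$-distance from $\nu$ is at most $\sqrt{m_2\epsilon}$.
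\end{proof}

\section{The Constrained Problem over All Admissible Strategies}

We return to a general L\'evy measure $\Lambda$ with $m,m_2<\infty$. A \emph{criterion} is a lower semicontinuous function
\[
\Psi:C([0,T];\Pcal_2(\RR))\times[0,\infty)\to(-\infty,\infty]
\]
that is non-decreasing in its second argument. We consider
\begin{equation}\label{eq:C}
\inf_r\Psi\big(\rho^r,J(r)\big).
\end{equation}
To minimize the cost under constraints, take $\Psi(\rho,j)=j$ on the feasible set and $\Psi=\infty$ elsewhere. This covers the variance, Value-at-Risk and Expected Shortfall constraints of \cite{AGMP}, with their surcharge $\alpha\sqrt{J(r)}$, at the terminal time or at intermediate times. In contrast to \cite[Theorem~4.1]{AGMP}, the terminal law is not confined to $\Acal$.

\begin{theorem}\label{thm:constr}
Let $S$ be a non-zero driftless subordinator with finite variance, and let $T>0$. The following are equivalent.
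\begin{enumerate}[label=(\alph*)]
\item Condition \eqref{CL} holds.
\item Problem \eqref{eq:C} has a minimizer for every criterion $\Psi$.
\item The set $\mathfrak F$ of marginal flows of strategies is closed.
\end{enumerate}
In this case the minimizer can be chosen to be a monotone feedback strategy.
\end{theorem}

\begin{proof}
Assume (a), and let $(r_n)$ be a minimizing sequence. By Lemmas~\ref{lem:tight} and~\ref{lem:plans}(a), along a subsequence the flows converge to some $\rho$ and the associated plans converge to a pair $(\gamma,\Gamma)$. This pair is a plan for $\rho_T$ with flow $\rho$, and $J(\Gamma)=\lim J(r_n)$. The strategy $r$ of Proposition~\ref{prop:real} satisfies
\[
\Psi(\rho^r,J(r))\le\Psi(\rho,J(\Gamma))\le\liminf\Psi(\rho^{r_n},J(r_n)).
\]
This proves (b) and the last assertion. To see that (b) implies (c), let $\Psi$ be the distance to a given point of the closure of $\mathfrak F$.

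If $\Lambda$ is finite and has an atom, then (c) fails by Proposition~\ref{prop:atoms} below. If (c) holds, then $\mathfrak F$ is compact, so the set of laws attainable at any fixed time is closed. Proposition~\ref{prop:infinite} excludes this when $\Lambda$ is infinite. Thus (c) implies (a).
\end{proof}

\subsection{Claim sizes with an atom}

\begin{proposition}\label{prop:atoms}
Let $\Lambda=\lambda\kappa$, where $\kappa$ is a probability measure with $\kappa(\{z_0\})=p>0$. Then $\mathfrak F$ is not closed.
\end{proposition}

\begin{proof}
Cede in full the claims of size $z_0$ that arrive in $\bigcup_k[2k/n,(2k+1)/n)$, and retain all others. As $n\to\infty$, the marginal laws converge weakly to those of the compensated compound Poisson process with rate $\lambda$ and claim law
\[
K=\kappa+\tfrac p2(\delta_0-\delta_{z_0}).
\]
By Lemma~\ref{lem:tight}, the flow $\rho$ of this process lies in the closure of $\mathfrak F$.

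Suppose that $\rho=\rho^r$. Let $h\in C^1_c((0,\infty))$, extended by zero, and $f(x)=h(-x)$, so that $Lf(0,w)=\lambda h(w)$. Differentiating $\int f\,d\rho_t$ in two ways gives, for a.e.\ $t$,
\[
\EE\int Lf(X^r_{t-},r_t(z))\,\kappa(dz)=\iint Lf(x,w)\,K(dw)\,\rho_t(dx).
\]
As $t\downarrow0$, the right side tends to $\lambda\int h\,dK$. The event of no claim up to $t$ has probability tending to one. On it, $|X^r_{t-}|\le mt$ and $r_t$ equals a deterministic function $r^0_t$. So the left side is $\lambda\int h(r^0_t)\,d\kappa+o(1)$.

Use a countable dense set of functions $h$, and choose $t_n\downarrow0$ outside the exceptional null sets. Along a subsequence, $r^0_{t_n}(z_0)$ converges to some $w_0$, and the laws of $(z,r^0_{t_n}(z))$ under $\kappa$ converge to a measure $\pi$ on $\{w\le z\}$. The marginals of $\pi$ are $\kappa$ and $K$, and $w=w_0$ holds $\pi$-a.e.\ on $\{z=z_0\}$.

Since $\kappa=K$ on $(z_0,\infty)$, we have $\int[(z-z_0)^+-(w-z_0)^+]\,d\pi=0$. Hence $w=z$, $\pi$-a.e.\ on $\{z>z_0\}$, and so $w=z_0$ can occur only when $z=z_0$. It follows that $K(\{z_0\})\in\{0,p\}$, which is false.
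\end{proof}

\subsection{Infinite claim activity}

With infinitely many claims, already the terminal laws fail to form a closed set. In particular, Theorem~\ref{thm:main}(iv) is false for the Gamma process.

\begin{proposition}\label{prop:infinite}
Let $\Lambda$ be infinite. Then there is $T_0\in(0,T]$ such that $\{\Law(X^r_{T_0}):r\text{ a strategy}\}$ is not closed in $\Pcal_2(\RR)$. If $\Lambda$ has unbounded support, one can take $T_0=T$.
\end{proposition}

\begin{proof}
Put $G(y)=\int_{\{z\ge y\}}z\,\Lambda(dz)$ for $y\in\RR$. On the interval $\{G>0\}$, the function $\Theta(y)=\int_0^ydu/G(u)$ is convex and strictly increasing, with subgradient $1/G(y)$ at $y$. Choose $a>0$ with $G(a)>0$ and $T_0:=\Theta(a)\le T$. If the support is unbounded, we can arrange $T_0=T$. The curve $\beta=\Theta^{-1}$ on $[0,T_0]$ solves $\dot\beta=G(\beta)$ a.e. Since $\beta_t\ge G(a)t$,
\[
p:=\exp\Big(-\int_0^{T_0}\Lambda([\beta_t,\infty))\,dt\Big)\ge e^{-m/G(a)}>0 .
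\]

\emph{Step 1: a limit of attainable laws.}
Use $r_t(z)=z\one_{\{z\ge\beta_t\}}$ up to the first claim with $\Delta S_t\ge\beta_t$, and $r=0$ afterwards. Then $X^r$ follows $\beta$ until that claim and is non-positive from then on. Its law $\nu_1$ at time $T_0$ has mass $p$ at $a$ and mass $1-p$ on $(-\infty,0]$.

As $\Lambda$ is infinite, each $\Fcal_\epsilon$, $\epsilon>0$, contains an event of probability $1/2$. Cede everything up to time $\epsilon$. On this event, run the above strategy with delay $\epsilon$; off it, continue to cede everything. As $\epsilon\to0$, the laws at $T_0$ converge to $\nu=\frac12(\delta_0+\nu_1)$. Suppose now that some $X=X^r$ has $X_{T_0}\sim\nu$.

\emph{Step 2: a gap propagates backwards.}
We claim that for $y,h>0$,
\begin{equation}\label{eq:gap}
X_{t+h}\notin(0,y+mh)\ \text{a.s.}\quad\Longrightarrow\quad X_t\notin(0,y+mh-hG(y))\ \text{a.s.}
\end{equation}
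Let $s\in[t,t+h]$. On $\{0<X_s<y\}$ we have $X_{t+h}\le X_s+mh<y+mh$, and hence $X_{t+h}\le0$. By the martingale property, this event is null. By right-continuity, $X$ a.s.\ avoids $(0,y)$ throughout $[t,t+h]$.

Let $B=\{0<X_t<y+mh-hG(y)\}$, and let $C$ be the event that no claim of size at least $y$ occurs in $(t,t+h]$. On $B\cap C$ the process cannot cross $(0,y)$, so $X_{t+h}\ge y+mh$. On the other hand, on $C$,
\[
X_{t+h}-X_t\le hG(y)-\int_t^{t+h}\!\!\int_{\{z<y\}}r\,d\widetilde N .
\]
The claims smaller than $y$ are independent of the others. So the stochastic integral remains a martingale when $C$ is added to the filtration at time $0$. If $\PP(B\cap C)>0$, we obtain $\EE[X_{t+h}\mid B\cap C]<y+mh$, a contradiction. Since $C$ is independent of $B$ and has positive probability, \eqref{eq:gap} follows.

Fix $t\in(0,T_0)$. Let $h=(T_0-t)/n$, $y_0=a-mh$ and $y_{k+1}=y_k-hG(y_k)$. Convexity gives $\Theta(y_{k+1})\ge\Theta(y_k)-h$, so
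\[
\Theta(y_n)\ge\Theta(a-mh)-(T_0-t),
\]
and the right side tends to $t$ as $n\to\infty$. For large $n$ all of $y_0,\dots,y_n$ are therefore positive, and $n$ applications of \eqref{eq:gap} give $X_t\notin(0,y_n)$ a.s. Letting $n\to\infty$ and using right-continuity, we find that a.s.\ $X_t\notin(0,\beta_t)$ for all $t\in(0,T_0]$.

\emph{Step 3: the zero-one law.}
As $X$ has no upward jumps, it stays non-positive once it is non-positive at a time $t>0$. So the events $B_t=\{X_t>0\}$ increase, as $t\downarrow0$, to an event of $\Fcal_{0+}$. Since $\PP(B_{T_0})=p/2>0$, Blumenthal's law gives $\PP(B_t)\to1$. To become non-positive after time $t$, starting from $B_t$, the process needs a claim with $\Delta S_u\ge\beta_u$ for some $u\in(t,T_0]$. By independence, $\PP(B_{T_0})\ge p\,\PP(B_t)\to p$. This contradicts $\PP(B_{T_0})=p/2$.
\end{proof}

\begin{remark}
These examples concern closedness and problem \eqref{eq:C}. We do not know whether Theorem~\ref{thm:main}(i), which concerns a single attainable target, can fail without \eqref{CL}.
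\end{remark}

\subsection{Value-at-Risk and convex constraints}

We conclude by comparing \eqref{eq:C} with the problem restricted to $\Acal$. The Value-at-Risk constraint with surcharge in \cite[Section~4.2]{AGMP} can be written as
\begin{equation}\label{eq:var}
\PP\big(X^r_T\ge k+\alpha\sqrt{J(r)}\big)\ge1-p,\qquad k\in\RR,\ \alpha\ge0,\ 0<p<1 .
\end{equation}
Such a constraint gives no reason to insure the worst outcomes, an effect known from portfolio choice \cite{BS}. Here it rules out every Bass strategy.

\begin{proposition}\label{prop:var}
Assume \eqref{CL}, with $\kappa$ of unbounded support. Suppose that some strategy satisfies \eqref{eq:var}, but that full retention does not. Then $J$ has a minimizer under \eqref{eq:var}, and no minimizer has its terminal law in $\Acal$.
\end{proposition}

\begin{proof}
By the portmanteau theorem, the constraint is closed in the terminal law and the cost. It is preserved when the cost decreases. Existence thus follows from Theorem~\ref{thm:constr}.

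If a minimizer has terminal law $F_\#\mu\in\Acal$, then the Bass strategy $r$ in \eqref{eq:bass} is also a minimizer, and $J(r)>0$. Let $q=Q_{\Law(S_T)}(1-p)$. The function $s\mapsto F(mT-s)$ is continuous and non-increasing, so \eqref{eq:var} implies $X^r_T\ge k+\alpha\sqrt{J(r)}$ on $\{S_T\le q\}$.

Define $r'_t(z)=r_t(z)$ for $z\le q$ and $r'_t(z)=z$ for $z>q$. The ceded amount $z-r_t(z)$ is non-decreasing in $z$ and is not a.e.\ zero. As $\kappa$ has unbounded support, $J(r')<J(r)$. On $\{S_T\le q\}$ both strategies retain the same amounts, while $r'$ has the larger compensator. So $X^{r'}_T\ge X^r_T$ there. Hence $r'$ satisfies \eqref{eq:var} at a smaller cost, a contradiction.
\end{proof}

\begin{remark}
For variance and Expected Shortfall constraints, the restriction to $\Acal$ is harmless. By the comonotone improvement theorem \cite{LM,FS}, for every strategy $r$ there is a non-decreasing $1$-Lipschitz $F$ such that $F(M_T)$ and $M_T-F(M_T)$ are dominated in convex order by $X^r_T$ and $M_T-X^r_T$, respectively. The Bass strategy of $F$ therefore costs no more than $r$. It also inherits every terminal constraint that is preserved when the law decreases in convex order and the cost decreases. For these constraints, the solutions of \cite{AGMP} are optimal among all admissible strategies.
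\end{remark}

\end{document}
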